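# THE SHARP UNIQUENESS CLASS AND SMALL LAG ASYMPTOTICS FOR A STOCHASTIC IMPULSE CONTROL PROBLEM WITH A DECISION LAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite horizon impulse control of a diffusion with bounded Lipschitz coefficients, where consecutive impulses must be at least δ apart. Li and Yong characterized the value function as the only viscosity solution of a Hamilton–Jacobi–Bellman (HJB) equation that obeys certain bounds and Hölder estimates. Under weaker conditions on the costs, we prove uniqueness among all solutions, continuous or not, of growth $\exp(C|x|\omega(|x|))$, where ω is nondecreasing and $\int^\infty ds/\omega(s)=\infty$. For Brownian motion this integral condition is also necessary. Under the hypotheses of Li and Yong, we show that their estimates hold uniformly in δ. We also show that the value of the problem without lag determines the solution up to an error $O(e^{-c/\delta})$. For uniformly elliptic diffusions and data that are Hölder in time, this exponential order is exact unless impulses are of no use. In that setting we bound the exponent by two Riemannian distances, which coincide if the region of compulsory intervention moves continuously. An example attains both bounds when they differ.

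## 1 Introduction

Let $W(\cdot)$ be a $d$-dimensional Brownian motion with augmented natural filtration $\mathbb F$. We consider the state equation
$$X(s)=x+\int_t^sb(u,X(u))\,du+\int_t^s\sigma(u,X(u))\,dW(u)+\xi(s),\qquad s\in[t,T],\tag{1.1}$$
in $\mathbb R^n$, driven by an *impulse control*
$$\xi(s)=\sum_{i\ge1}\xi_i\mathbf 1_{\{\tau_i\le s,\ \tau_i<T\}}.$$
Here $\tau_1\le\tau_2\le\cdots$ are stopping times in $[t,T]$, almost surely equal to $T$ from some index on. Each $\xi_i$ is $\mathcal F_{\tau_i}$-measurable with values in a set $K\subseteq\mathbb R^n$.

Fix a *decision lag* $\delta\in(0,T)$, and let $r\ge0$ be the time *elapsed* at $t$ since the last impulse. The control is *admissible* if
$$\tau_1\ge\big(t+(\delta-r)^+\big)\wedge T,\qquad \tau_{i+1}\ge(\tau_i+\delta)\wedge T,\quad i\ge1.\tag{1.2}$$
Its cost is
$$J(t,x;\xi(\cdot))=\mathbb E\Big[\int_t^Tg(s,X(s))\,ds+h(X(T))+\sum_{\tau_i<T}\ell(\tau_i,\xi_i)\Big].$$

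**Problem (IC).** Given $(t,r,x)\in\mathscr D=[0,T]\times[0,\infty)\times\mathbb R^n$, minimize $J(t,x;\xi(\cdot))$ subject to (1.2).

We write $V(t,r,x)$ or $V_\delta(t,r,x)$ for the infimum, and $U(t,x)$ for the infimum when $\delta=0$. Put $a=\sigma\sigma^\top$ and
$$\mathcal Lv=\langle b,v_x\rangle+\tfrac12\operatorname{tr}(av_{xx}),\qquad N[v](t,x)=\inf_{\xi\in K}\{v(t,0,x+\xi)+\ell(t,\xi)\}.$$
Functions of $(t,x)$ are regarded as functions on $\mathscr D$ that do not depend on $r$. The HJB equation of Problem (IC) is
$$\begin{cases}v_t+v_r+\mathcal Lv+g=0,& t<T,\ r<\delta,\\ \min\{v_t+v_r+\mathcal Lv+g,\ N[v]-v\}=0,& t<T,\ r\ge\delta,\\ v(T,r,x)=h(x).\end{cases}\tag{1.3}$$

Impulse control without lag goes back to Bensoussan–Lions [2]. For its viscosity theory, see Tang–Yong [17] and Seydel [15]. Bruder–Pham [3] treated execution delay and proved uniqueness among solutions of linear growth. Palczewski–Stettner [13] and Hamadène–Hdhiri [10] constructed optimal strategies for delayed problems by probabilistic methods. Regragui–Vanmaele–Benth [14] recently proved a comparison principle with a waiting-time variable for swing options in a two-factor price model.

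The closest work is that of Li–Yong [12], who derived (1.3). Their main theorem (Theorem 4.2 there) states that $V$ is the only viscosity solution which is bounded by a specified constant, Lipschitz in $x$, $\frac12$-Hölder in $(t,r)$, and constant in $r\ge\delta$. Their Hölder constant is obtained by counting impulses, so it depends on δ. We strengthen this theorem as follows.

1. **The uniqueness class** (Theorem 4.2). We keep their assumptions on $b,\sigma$ and drop positivity, subadditivity and monotonicity of $\ell$. All conditions on the competing solution are replaced by Täcklind's growth condition, which allows, for instance, growth $\exp(C|x|^2\log|x|)$. For Brownian motion the condition cannot be weakened, whatever the costs.

2. **The form of the solution** (Theorems 2.2 and 5.1). Under the hypotheses of [12], the Hölder estimates are uniform in δ. Up to $Ce^{-c/\delta}$, the solution is the cost of waiting out the current lag and then paying $U$.

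3. **The exponent** (Theorem 5.2). Suppose also that $a$ is uniformly positive definite and that $b,\sigma,g$ are Hölder in time. Unless impulses are of no use, the maximal error $e(\delta)$ in item 2 satisfies
$$-\tfrac12\rho_+^2\le\liminf_{\delta\to0}\delta\log e(\delta)\le\limsup_{\delta\to0}\delta\log e(\delta)\le-\tfrac12\rho_-^2,\qquad 0<\rho_-\le\rho_+<\infty.$$
The numbers $\rho_\pm$ measure how far an optimal impulse lands from the region where intervention is compulsory. They are equal if that region moves continuously. In Example 5.6 they differ and both bounds are attained.

To our knowledge, neither the sharp uniqueness class nor the exponential asymptotics was known for problems with a lag. The discussion of $\delta\to0$ in [12] uses the identity $V_\delta(t,r,x)=U(t,x)$ for $r\ge\delta$. Item 3 shows that this identity fails in general, while item 2 confirms the convergence asserted there.

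Several of our tools are classical.

- The shifting of impulses in Section 2 follows [12].
- The backward recursion in Section 3 is in the spirit of [3, 13].
- The growth condition and the null solutions of the heat equation are due to Täcklind [16]. The iteration over doubling radii is as in Grigor'yan [8].
- Optimal impulses are known to land in the continuation region. The use of this fact to transfer regularity appears in Guo–Wu [9] and Chen–Guo [4].
- The short-time estimates in Section 5 are versions of those of Varadhan [18].

Section 2 contains the estimates on the value function, and Section 3 the dynamic programming principle and an optimal control. Section 4 gives the characterization, with the comparison argument deferred to the appendix. Section 5 treats small lags, and Section 6 concludes.

## 2 The Value Function and Its Uniform Estimates

We use the following assumptions.

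**(H1)** The maps $b,\sigma$ are continuous, bounded by $L$, and $L$-Lipschitz in $x$.

**(H2)₀** The set $K$ is nonempty and closed. The functions $g,h$ are continuous and bounded by $L$. The function $\ell:[0,T]\times K\to\mathbb R$ is continuous, $\min_t\ell(t,\xi)\to\infty$ as $|\xi|\to\infty$ in $K$, and
$$h(x)\le h(x+\xi)+\ell(T,\xi),\qquad x\in\mathbb R^n,\ \xi\in K.\tag{2.1}$$

**(H2)** In addition to (H2)₀, $K$ is a convex cone, $g,h$ are $L$-Lipschitz in $x$, and $\ell$ is nonincreasing in $t$. Moreover, for some $\ell_0,\alpha>0$,
$$\ell(t,\xi)\ge\ell_0+\alpha|\xi|,\qquad \ell(t,\xi+\xi')<\ell(t,\xi)+\ell(t,\xi').$$

**Remark 2.1.** In [12], (2.1) is not assumed, but impulses at time $T$ are allowed and are exempt from the lag. This amounts to replacing $h$ by
$$\min\Big\{h,\ \inf_{\xi\in K}[h(\cdot+\xi)+\ell(T,\xi)]\Big\}.$$
That function is bounded and Lipschitz, and it satisfies (2.1) by subadditivity. Thus (H1)–(H2) is the setting of [12].

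We consider $U$ only under (H2). The letters $C,c$ denote positive constants that may change from line to line.

**Theorem 2.2.** *Let (H1)–(H2) hold. There is a constant $C$, independent of $\delta\in[0,T)$, such that $|V_\delta|\le L(T+1)$ and*
$$|V_\delta(t,r,x)-V_\delta(\hat t,\hat r,\hat x)|\le C\big(|t-\hat t|^{1/2}+|r\wedge\delta-\hat r\wedge\delta|^{1/2}+|x-\hat x|\big),\tag{2.2}$$
$$0\le V_\delta(t,r,x)-U(t,x)\le C\sqrt\delta.\tag{2.3}$$

The proof uses the total size of the impulses instead of their number.

**Lemma 2.3.** *Let (H1)–(H2) hold and $J(t,x;\xi(\cdot))\le L(T+1)+1$. Let the control $\hat\xi(\cdot)$ be obtained by postponing each impulse by at most $\eta\le T$, possibly merging simultaneous impulses, and discarding those that reach time $T$. Then*
$$J(t,x;\hat\xi(\cdot))\le J(t,x;\xi(\cdot))+C\sqrt\eta.$$

*Proof.* Put $\Xi=\sum_{\tau_i<T}|\xi_i|$. Since $\ell\ge\alpha|\xi|$, we have $\mathbb E\,\Xi\le C$.

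By (2.1), it suffices to bound the cost when the discarded impulses are executed and paid for at $T$. Then $\hat\xi(T)=\xi(T)$. The impulse cost has not increased, by monotonicity and subadditivity. Also,
$$\int_t^T|\xi-\hat\xi|\,ds\le\eta\,\Xi,\qquad\int_t^T|\xi-\hat\xi|^2ds\le\eta\,\Xi^2.$$
Let $Y=X-\xi$ and $\hat Y=\hat X-\hat\xi$. The Burkholder–Davis–Gundy inequality, applied on finitely many short intervals, gives
$$\mathbb E\sup_{[t,T]}|Y-\hat Y|\le C\,\mathbb E\Big[|Y(t)-\hat Y(t)|+\Big(\int_t^T|\xi-\hat\xi|^2ds\Big)^{1/2}\Big].\tag{2.4}$$
Here $Y(t)=\hat Y(t)$, so
$$\mathbb E\Big[\int_t^T|X-\hat X|\,ds+|X(T)-\hat X(T)|\Big]\le C\sqrt\eta.$$
The claim follows because $g$ and $h$ are Lipschitz. ∎

*Proof of Theorem 2.2.* The bound on $|V_\delta|$ follows from $\ell\ge0$ and from using the control without impulses. Hence only controls as in Lemma 2.3 matter. The estimate in $x$ follows from (2.4), applied to one control and two initial states.

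If $r<\hat r$, a control admissible for $r$ is admissible for $\hat r$. A control admissible for $\hat r$ becomes admissible for $r$ after postponement by $\hat r\wedge\delta-r\wedge\delta$. This gives the estimate in $r$.

If $t<\hat t$, a control admissible for $(\hat t,r)$ is admissible for $(t,r)$. By (2.4), its costs from $(t,x)$ and from $(\hat t,x)$ differ by at most $C(\hat t-t)^{1/2}$. Conversely, a control admissible for $(t,r)$ becomes admissible for $(\hat t,r)$ after postponement by $\hat t-t$. This proves (2.2).

Finally, take a control without lag. Postpone each impulse to the next point of $\{t+k\delta:k\ge1\}$ and merge simultaneous impulses. The result is admissible for every $r$, which gives (2.3). ∎

## 3 Dynamic Programming Principle and Construction of an Optimal Control

Let $X^0(\cdot)$ denote the solution of (1.1) without impulses. We indicate its initial pair by writing $\mathbb E_{t,x}$ and $\mathbb P_{t,x}$. For bounded continuous $v(t,x)$ and $\eta\ge0$, set
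$$Q_\eta v(t,x)=\mathbb E_{t,x}\Big[\int_t^{t'}g(s,X^0(s))\,ds+v(t',X^0(t'))\Big],\qquad t'=(t+\eta)\wedge T.$$
This function is continuous in $(\eta,t,x)$.

By coercivity, the infimum defining $N[v]$ can be restricted to a compact subset of $K$. Thus $N[v]$ is bounded and continuous, and it has a Borel minimizer. Here and below we use that a Borel set with nonempty compact sections admits a Borel selection [11, Theorem 18.18].

We recall the standard result on optimal stopping. See [6, Proposition 2.3 and Section 8], with signs reversed.

**Proposition 3.1.** *Let (H1) hold. Let $g,h,\psi$ be bounded and continuous, with $h\le\psi(T,\cdot)$. Define*
$$O[\psi](t,x)=\inf_\theta\mathbb E_{t,x}\Big[\int_t^\theta g(s,X^0(s))\,ds+\psi(\theta,X^0(\theta))\mathbf 1_{\{\theta<T\}}+h(X^0(T))\mathbf 1_{\{\theta=T\}}\Big],$$
*where θ ranges over stopping times in $[t,T]$. Then $O[\psi]$ is bounded and continuous, $O[\psi]\le\psi$, and $O[\psi](T,\cdot)=h$. The process $O[\psi](s,X^0(s))+\int_t^sg(u,X^0(u))\,du$ is a submartingale. It is a martingale until $(s,X^0(s))$ first enters $\{O[\psi]=\psi\}$.*

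**Theorem 3.2.** *Let (H1) and (H2)₀ hold. Then $V$ is bounded and continuous. With $V^0=V(\cdot,\delta,\cdot)$,*
$$V(t,r,x)=Q_{(\delta-r)^+}V^0(t,x),\qquad V^0=O\big[N[V]\big].\tag{3.1}$$
*The process*
$$V(s,r+s-t,X^0(s))+\int_t^sg(u,X^0(u))\,du\tag{3.2}$$
*is a submartingale, and it is a martingale until*
$$\theta=\inf\{s\ge t+(\delta-r)^+:\ V^0(s,X^0(s))=N[V](s,X^0(s))\}\wedge T.$$
*An optimal control is obtained by intervening at θ, if $\theta<T$, with a Borel minimizer in $N[V]$, and then repeating the rule with $r=0$.*

*Proof.* By (2.1) and Proposition 3.1, the map $v\mapsto O[N[Q_\delta v]]$ preserves the class of bounded continuous functions with terminal value $h$. If two such functions agree at times $\ge s$, their images agree at times $\ge s-\delta$. The iterates therefore reach a fixed point $v$ after finitely many steps.

Put $\tilde V(t,r,x)=Q_{(\delta-r)^+}v(t,x)$, and form the process (3.2) with $\tilde V$ in place of $V$. By the Markov property, it is a martingale until $(t+(\delta-r)^+)\wedge T$. After that time Proposition 3.1 applies. So $\tilde V$ has the stated submartingale and martingale properties. By the strong Markov property, they also hold when the initial time is a stopping time.

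Take an admissible control and apply optional sampling between consecutive impulses. At an impulse the elapsed time is at least δ, and
$$v(\tau_i,X(\tau_i-))\le\tilde V(\tau_i,0,X(\tau_i))+\ell(\tau_i,\xi_i).$$
There are at most $T/\delta+1$ impulses, and summing gives $\tilde V\le J$. For the control in the statement, built from $\tilde V$, every inequality is an equality. Hence $\tilde V=V$ and that control is optimal. ∎

**Corollary 3.3.** *Let (H1)–(H2) hold. Then $U=O[N[U]]$.*

*Proof.* The maps $O$ and $N$ are nonexpansive in the supremum norm. Let $\delta\to0$ in (3.1) and use (2.3). ∎

## 4 Characterization of the Value Function

In the following definition, test functions φ belong to $C^2(\mathbb R^{n+2})$, and local extrema are taken relative to $\mathscr D$.

**Definition 4.1.** An upper semicontinuous $u:\mathscr D\to\mathbb R$ is a *viscosity subsolution* of (1.3) if:

- $u(T,r,x)\le h(x)$;
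- $u\le N[u]$ for $t<T$, $r\ge\delta$;
- $\varphi_t+\varphi_r+\mathcal L\varphi+g\ge0$ at every local maximum of $u-\varphi$ with $t<T$.

A lower semicontinuous $w:\mathscr D\to\mathbb R$ is a *viscosity supersolution* if:

- $w(T,r,x)\ge h(x)$;
- $\varphi_t+\varphi_r+\mathcal L\varphi+g\le0$ at every local minimum of $w-\varphi$ with $t<T$ at which $r<\delta$ or $w<N[w]$.

A locally bounded function is a *viscosity solution* if its upper and lower semicontinuous envelopes are a subsolution and a supersolution, respectively.

The solutions considered in [12], extended as constants in $r$, are solutions in this sense. The test functions of [12] are constant in $r\ge\delta$, but this causes no loss. Indeed, for a solution constant in $r\ge\delta$, a maximum at $r=\delta$ forces $\varphi_r\ge0$, and a minimum forces $\varphi_r\le0$.

Let $\omega:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. Denote by $\mathcal G_\omega$ the set of functions $v$ on $\mathscr D$ such that, for some $C$,
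$$|v(t,r,x)|\le C\exp\big(C|x|\,\omega(|x|)\big).$$

**Theorem 4.2.** *Let (H1) and (H2)₀ hold. Then $V$ is a viscosity solution of (1.3).*

*(i) Suppose $\int_0^\infty ds/\omega(s)=\infty$. If $u$ is a subsolution with $u^+\in\mathcal G_\omega$ and $w$ is a supersolution with $w^-\in\mathcal G_\omega$, then $u\le V\le w$. In particular, $V$ is the only viscosity solution in $\mathcal G_\omega$.*

*(ii) Suppose $\int_0^\infty ds/\omega(s)<\infty$, $b=0$ and $\sigma=I$. Then (1.3) has infinitely many continuous viscosity solutions in $\mathcal G_\omega$ that are constant in $r\ge\delta$.*

*Proof.* The terminal condition and the obstacle inequality follow from (3.1). Apply Itô's formula to $\varphi(s,r+s-t,X^0(s))$, stopped on leaving a small neighbourhood of the contact point. The submartingale property of (3.2) gives the subsolution inequality. If $r<\delta$ or $V<N[V]$ at the contact point, then $\theta>t$, and the martingale property gives the supersolution inequality.

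Part (i) is proved in the appendix. We now prove (ii).

Let $A>0$, and define $s_j>0$ by $As_j\omega(s_j)=j$. Put $a_j=s_j^2/j^2$. Since $\sum_{j>m}j^{-2}\le2/m$ for $m>0$,
$$\sum_ja_j=\int_0^\infty2s\sum_{j>As\omega(s)}j^{-2}\,ds\le\frac4A\int_0^\infty\frac{ds}{\omega(s)}.$$
Choose $A$ so large that $4\sum_ja_j\le\delta/4$.

Let $\phi_0$ be a smooth probability density supported in $[\delta/4,\delta/2]$. Let $\phi$ be its convolution with the uniform distributions on all the intervals $[0,4a_j]$. Then $\phi$ is a smooth probability density supported in $[\delta/4,3\delta/4]$. Putting one derivative on each of the first $k$ uniform factors gives
$$\|\phi^{(k+m)}\|_\infty\le\|\phi_0^{(m)}\|_\infty\prod_{j\le k}(2a_j)^{-1}.\tag{4.1}$$

Define
$$Z(r,x)=\sum_{k\ge0}\frac{(-2)^k\phi^{(k)}(r)\,x_1^{2k}}{(2k)!}.$$
Since $(k!)^2/(2k)!\le2^{-k}$, the $k$-th term is at most $\|\phi_0\|_\infty2^{-k}\prod_{j\le k}(|x|/s_j)^2$ in absolute value. Moreover,
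$$\sum_{s_j<|x|}\log\frac{|x|}{s_j}=\int_0^{|x|}\#\{j:s_j\le s\}\,\frac{ds}s\le A|x|\,\omega(|x|).$$
Hence $Z\in\mathcal G_\omega$. By (4.1), the series can be differentiated term by term. So $Z$ is smooth, $Z_r+\frac12\Delta Z=0$, and $Z(r,0)=\phi(r)$.

Choose a smooth χ that is positive on $(-\infty,T-\delta)$ and zero elsewhere. The function $\chi(t-r)Z(r,x)$ is not identically zero on $\mathscr D$, and it is annihilated by $\partial_t+\partial_r+\frac12\Delta$. It vanishes for $r=0$, for $r\ge\delta$, and for $t=T$. Adding any multiple of it to $V$ therefore gives a viscosity solution. ∎

**Remark 4.3.** Let (H2) hold with $K=\mathbb R^n$. Then the solutions in (ii) are an effect of the lag. Without lag, the inequality $v\le N[v]$ alone gives
$$|v(t,x)-v(t,0)|\le\max\{\ell(t,x),\ell(t,-x)\}\le C(1+|x|),$$
so rapidly growing solutions cannot occur.

## 5 The Solution for a Small Decision Lag

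Throughout this section (H1)–(H2) hold, and constants do not depend on δ. The cost of the lag is
$$e(\delta)=\sup_{t,x}\big[V_\delta(t,\delta,x)-U(t,x)\big].$$

**Theorem 5.1.** *Let (H1)–(H2) hold. There are $C,c>0$ such that, for all $\delta\in(0,T)$ and $(t,r,x)\in\mathscr D$,*
$$0\le V_\delta(t,r,x)-Q_{(\delta-r)^+}U(t,x)\le e(\delta)\le Ce^{-c/\delta}.\tag{5.1}$$
*If $\sigma\equiv0$, then $e(\delta)=0$ for all small δ.*

To study the exponent, we add the following assumption.

**(H3)** For some $\nu>0$ we have $a\ge\nu I$. The maps $b,\sigma,g$ are Hölder continuous in $t$, uniformly in $x$.

Define the *action region* and the *optimal targets* of the problem without lag by
$$\mathcal A=\{(s,z)\in[0,T)\times\mathbb R^n:\ U(s,z)=N[U](s,z)\},$$
$$\Gamma(s,z)=\{z+\xi:\ \xi\in K,\ U(s,z+\xi)+\ell(s,\xi)=N[U](s,z)\}.$$
The minimizers ξ lie in a fixed compact set $K_0\subseteq K$, and Γ has closed graph.

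The loss from remaining idle for time η is $R_\eta=Q_\eta U-U$. It is nonnegative by Corollary 3.3. Its rate is
$$f(s,z)=\liminf_{k\to\infty}kR_{1/k}(s,z),\qquad s<T.$$
Under (H3), Lemma 5.5 below shows that $f$ is locally bounded and vanishes outside $\mathcal A$. We use the following sets:

- $\mathcal S$ is the support of the measure $f\,ds\,dz$ in $[0,T)\times\mathbb R^n$. We call it the *region of compulsory intervention*.
- $S(s)\subseteq\mathbb R^n$ is the support of $f(s,z)\,dz$.
- $\mathcal S[s,s']$ is the set of $z$ such that $(u,z)\in\mathcal S$ for some $u\in[s,s']$.

Let $d_s$ be the distance of the Riemannian metric $a(s,\cdot)^{-1}$. It is uniformly comparable with the Euclidean distance. With $\inf\emptyset=\infty$, put
$$D(s,z;E)=\max_{y\in\Gamma(s,z)}d_s(y,E),$$
$$\rho_-=\lim_{\eta\downarrow0}\ \inf_{(s,z)\in\mathcal S}D\big(s,z;\mathcal S[s,s+\eta]\big),\qquad \rho_+=\operatorname*{ess\,inf}_{0<s<T}\ \inf_{z\in S(s)}D\big(s,z;S(s)\big).$$

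**Theorem 5.2.** *Let (H1)–(H3) hold. If the control without impulses attains $U(t,x)$ for every $(t,x)$, then $e\equiv0$. Otherwise the following hold.*

*(i) We have $0<\rho_-\le\rho_+<\infty$ and*
$$-\tfrac12\rho_+^2\le\liminf_{\delta\to0}\delta\log e(\delta)\le\limsup_{\delta\to0}\delta\log e(\delta)\le-\tfrac12\rho_-^2.\tag{5.2}$$

*(ii) Let $I\subseteq[0,T]$ be a compact interval, and let $\Sigma(s)$, $s\in I$, be nonempty closed sets that vary continuously in the Hausdorff distance. Suppose $S(s)=\Sigma(s)$ for almost every $s\in I$, and $S(s)=\emptyset$ for almost every $s\notin I$. Then*
$$\lim_{\delta\to0}\delta\log e(\delta)=-\tfrac12\rho^2,\qquad\rho=\inf_{s\in I,\ z\in\Sigma(s)}\ \max_{y\in\Gamma(s,z)}d_s(y,\Sigma(s)).$$

The proofs are split into several lemmas. The first says that optimal targets stay away from $\mathcal A$.

**Lemma 5.3.** *There is $\eta_0>0$ such that $U(s',y')<N[U](s',y')$ whenever $(s,z)\in\mathcal A$, $y\in\Gamma(s,z)$, $|s'-s|\le\eta_0$ and $|y'-y|\le\eta_0$.*

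*Proof.* By compactness and strict subadditivity, there is $\gamma>0$ such that
$$\ell(s,\xi)+\ell(s,\xi')\ge\ell(s,\xi+\xi')+\gamma\qquad\text{on }[0,T]\times K_0\times K_0.$$
Write $y=z+\xi$, and let $\xi'$ be a minimizer in $N[U](s,y)$. Since $\xi+\xi'\in K$,
$$N[U](s,y)=U(s,z+\xi+\xi')+\ell(s,\xi')\ge N[U](s,z)-\ell(s,\xi+\xi')+\ell(s,\xi')\ge U(s,y)+\gamma.$$
The function $N[U]-U$ is uniformly continuous, by (2.2) and the compactness of $K_0$. The claim follows. ∎

**Lemma 5.4.** *Let $\mathcal E\subseteq\mathcal A$ be relatively closed in $[0,T)\times\mathbb R^n$. Suppose that, from every initial pair, $U(s,X^0(s))+\int_t^sg(u,X^0(u))\,du$ is a martingale until the first entry into $\mathcal E$. Let $y(\cdot,\cdot)$ be a Borel selection of Γ on $\mathcal E$, and put*
$$p(\delta)=\sup_{(s,z)\in\mathcal E}\mathbb P_{s,y(s,z)}\big\{(u,X^0(u))\in\mathcal E\text{ for some }u\in[s,s+\delta)\big\}.$$
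*Then $e(\delta)\le Cp(\delta)$, where $C$ depends only on $L,T,\ell_0$.*

*Proof.* Consider the control without lag that moves the state to $y(s,z)$ whenever it reaches a point $(s,z)\in\mathcal E$. The martingale property and the inclusion $\mathcal E\subseteq\mathcal A$ give, for every $k$,
$$U(t,x)=\mathbb E\Big[\int_t^{\tau_k}g(s,X(s))\,ds+\sum_{i\le k}\ell(\tau_i,\xi_i)\mathbf 1_{\{\tau_i<T\}}+U(\tau_k,X(\tau_k))\Big].$$
Since $\ell\ge\ell_0$, we obtain $\sum_i\mathbb P(\tau_i<T)\le C$. So the number of impulses is finite, and letting $k\to\infty$ shows that the control attains $U(t,x)$.

Let $B$ be the event that $\tau_{i+1}<(\tau_i+\delta)\wedge T$ for some $i\ge1$. By the strong Markov property,
$$\mathbb P(B)\le p(\delta)\sum_i\mathbb P(\tau_i<T)\le Cp(\delta).$$
Cancel the first impulse that violates the lag, and all later ones. The new control is admissible for $r=\delta$, agrees with the old one outside $B$, and has no larger impulse cost. Its total cost is therefore at most $U(t,x)+2L(T+1)\mathbb P(B)$. ∎

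*Proof of Theorem 5.1.* The first two inequalities in (5.1) follow from (3.1) and $V_\delta\ge U$.

By Corollary 3.3, Lemma 5.4 applies with $\mathcal E=\mathcal A$. For $\delta\le\eta_0$, Lemma 5.3 and the exponential martingale inequality give
$$p(\delta)\le\sup_{s,y}\mathbb P_{s,y}\Big\{\sup_{s\le u\le(s+\delta)\wedge T}|X^0(u)-y|>\eta_0\Big\}\le Ce^{-c/\delta}.$$
Larger δ are covered by increasing $C$. If $\sigma\equiv0$, the probability is zero once $L\delta\le\eta_0$. ∎

Under (H3) we use two classical facts.

First, $X^0$ has a transition density π satisfying Aronson's bounds [1]:
$$\frac{e^{-C|y-x|^2/(u-t)}}{C(u-t)^{n/2}}\le\pi(t,x;u,y)\le\frac{Ce^{-|y-x|^2/(C(u-t))}}{(u-t)^{n/2}}.\tag{5.3}$$
These apply because $a$ is Lipschitz in $x$, so $\mathcal L$ can be written in divergence form with bounded coefficients.

Second, the equation $v_t+\mathcal Lv+g=0$ in a cylinder, with continuous data on the parabolic boundary, has a classical solution. In a smaller cylinder away from that boundary, $v_t,v_x,v_{xx}$ are bounded in terms of $\sup|v|$, the sizes of the cylinders, and the constants in (H1)–(H3) [7, Chapter 3].

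**Lemma 5.5.** *Let (H1)–(H3) hold. The function $f$ vanishes outside $\mathcal A$ and is bounded on $[0,T']\times\mathbb R^n$ for every $T'<T$. From every initial pair,*
$$U(s,X^0(s))+\int_t^s(g-f)(u,X^0(u))\,du,\qquad s\in[t,T],\tag{5.4}$$
*is a martingale. Moreover, for almost every $(s,z)$,*
$$\lim_{\eta\downarrow0}\frac1\eta\,\mathbb E_{s,z}\int_s^{s+\eta}|f(u,X^0(u))-f(s,z)|\,du=0.\tag{5.5}$$

*Proof.* Fix $T'<T$, and let constants depend on $T'$. Let $(s,z)\in\mathcal A$ with $s\le T'$, and let $y=z+\xi\in\Gamma(s,z)$.

By Lemma 5.3, the cylinder $[s,s+\eta_1)\times B(y,\eta_1)$ with $\eta_1=\eta_0\wedge(T-T')$ does not meet $\mathcal A$. In this cylinder, the martingale property identifies $U$ with the classical solution having the same boundary values. The interior estimates and the boundedness of $U$ give
$$U(s',y')\le U(s,y)+\langle U_x(s,y),y'-y\rangle+C\big(|y'-y|^2+s'-s\big)$$
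for all $s'\in[s,T]$ and $y'\in\mathbb R^n$. Since $U\le N[U]$ and $\ell$ is nonincreasing in time,
$$U(s',x')-U(s,z)\le U(s',x'+\xi)-U(s,y).$$
Take $s'=s+\eta$ and $x'=X^0(s+\eta)$, with $X^0$ started at $(s,z)$. The mean and the second moment of $x'-z$ are $O(\eta)$. Hence $R_\eta(s,z)\le C\eta$.

Now let $(t,x)$ be arbitrary with $t+\eta\le T'$, and let θ be the entry time into $\mathcal A$. The martingale property until θ gives
$$R_\eta(t,x)=\mathbb E_{t,x}\big[R_{t+\eta-\theta}(\theta,X^0(\theta))\mathbf 1_{\{\theta<t+\eta\}}\big]\le C\eta\,\mathbb P_{t,x}(\theta<t+\eta).$$
This proves the first assertion.

A subsequence of $kR_{1/k}$ therefore converges weakly* to some $\tilde f\ge0$ in $L^\infty([0,T']\times\mathbb R^n)$, for every $T'<T$. Put $F(u)=Q_{u-t}U(t,x)$. By the Markov property,
$$\mathbb E_{t,x}\big[kR_{1/k}(u,X^0(u))\big]=k\big(F(u+1/k)-F(u)\big).$$
Integrate over $u\in[t,s]$ with $s<T$. As $F$ is continuous and $\pi(t,x;\cdot,\cdot)$ is integrable, the limit is
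$$\mathbb E_{t,x}\int_t^s\tilde f(u,X^0(u))\,du=F(s)-F(t)=R_{s-t}(t,x).\tag{5.6}$$
This extends to $s=T$ by monotone convergence.

Almost every $(s,z)$ is a Lebesgue point of $\tilde f$ with respect to parabolic balls. At such a point, (5.5) holds for $\tilde f$. Indeed, the parts where $u<s+\varepsilon\eta$ or $|X^0(u)-z|>\sqrt\eta/\varepsilon$ contribute $O(\varepsilon)$, and on the rest $\pi\le C_\varepsilon\eta^{-n/2}$.

Together with (5.6), this shows that $f=\tilde f$ almost everywhere, so (5.5) holds. Finally, (5.6) and the Markov property show that (5.4) is a martingale. ∎

Applying (5.4) between impulses, we obtain for every admissible control
$$J(t,x;\xi(\cdot))-U(t,x)=\mathbb E\Big[\int_t^Tf(u,X(u))\,du+\sum_{\tau_i<T}\kappa_i\Big],\tag{5.7}$$
where
$$\kappa_i=U(\tau_i,X(\tau_i))+\ell(\tau_i,\xi_i)-U(\tau_i,X(\tau_i-))\ge0.$$

*Proof of Theorem 5.2.* The control without impulses is admissible for every lag, which gives the first statement.

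In the remaining case, (5.7) shows that $f$ is not almost everywhere zero. Then $S(s)\neq\emptyset$ on a set of times of positive measure, so $\rho_+<\infty$. Since $\mathcal S\subseteq\mathcal A$, Lemma 5.3 gives $\rho_->0$. The inequality $\rho_-\le\rho_+$ will follow from (5.2).

*Step 1: the upper bound.* Fix $0<\rho<\rho_-$. Choose $\eta>0$ such that $D(s,z;\mathcal S[s,s+\eta])\ge\rho$ on $\mathcal S$.

The function $(s,y)\mapsto d_s(y,\mathcal S[s,s+\eta])$ is continuous in $y$. It is also Borel: exhausting $\mathcal S$ by compact sets writes it as a decreasing limit of lower semicontinuous functions. Hence there is a Borel selection $y(s,z)\in\Gamma(s,z)$ on $\mathcal S$ with
$$d_s\big(y(s,z),\mathcal S[s,s+\eta]\big)\ge\rho.$$
By (5.4), Lemma 5.4 applies with $\mathcal E=\mathcal S$. For $\delta\le\eta$ it gives
$$e(\delta)\le C\sup_{s,y}\mathbb P_{s,y}\Big\{\sup_{s\le u\le(s+\delta)\wedge T}d_s(y,X^0(u))\ge\rho\Big\}.$$

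The Lipschitz function $\phi=d_s(y,\cdot)$ satisfies $|\sigma(s,x)^\top\phi_x(x)|\le1$ almost everywhere. Let $\bar\phi$ be its mollification at scale $\sqrt\delta$. Uniformly in $s,y,x$ and $u\in[s,s+\delta]$,
$$|\bar\phi-\phi|\le C\sqrt\delta,\qquad|\bar\phi_{xx}|\le C/\sqrt\delta,\qquad|\sigma(u,x)^\top\bar\phi_x(x)|\le1+o(1).$$
By Itô's formula, $\phi(X^0(u))\le M(u)+C\sqrt\delta$ on this interval. Here $M$ is a continuous martingale starting at zero, with quadratic variation at most $(1+o(1))\delta$. The exponential martingale inequality gives
$$e(\delta)\le C\exp\Big(-\frac{\rho^2-o(1)}{2\delta}\Big).$$
Letting $\rho\uparrow\rho_-$ proves the upper bound in (5.2).

*Step 2: an impulse is forced.* For almost every $s\in(0,T)$, (5.5) holds for almost every $z$, and
$$\frac1\eta\int_s^{s+\eta}\!\!\int_Bf(u,y)\,dy\,du\longrightarrow\int_Bf(s,y)\,dy\qquad(\eta\downarrow0)\tag{5.8}$$
for every open ball $B$ with rational centre and radius. Fix such an $s$ with $S(s)\ne\emptyset$. Fix $z\in S(s)$ at which (5.5) holds and $f(s,z)>0$. Such points are dense in $S(s)$, and they satisfy $(s,z)\in\mathcal A$.

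Put $D=D(s,z;S(s))$ and fix $\varepsilon\in(0,\frac14)$. For small δ, use an optimal control for the initial triple $(s,\delta,z)$. By Theorem 5.1, the right side of (5.7) is at most $e(\delta)=o(\delta)$.

By (5.5), with probability tending to one,
$$\int_s^{s+\varepsilon\delta}f(u,X^0(u))\,du\ge\tfrac12\varepsilon\delta f(s,z).$$
Consequently $\mathbb P(\tau_1\le s+\varepsilon\delta)\to1$. Also $X(\tau_1-)\to z$ and $\kappa_1\to0$ in probability. Coercivity of $\ell$, continuity, and the equality $U(s,z)=N[U](s,z)$ then give
$$\operatorname{dist}\big(X(\tau_1),\Gamma(s,z)\big)\to0\quad\text{in probability}.$$
Thus there is a compact set $S'\subseteq S(s)$ such that, for small δ,
$$\mathbb P\big\{\tau_1\le s+\varepsilon\delta,\ d_s(X(\tau_1),S')<D+\varepsilon\big\}\ge\tfrac12.\tag{5.9}$$
No second impulse can occur before $s+\delta$.

*Step 3: the state returns during the lag.* Put $t_1=s+(1-2\varepsilon)\delta$. Let $t\in[s,s+\varepsilon\delta]$, $y'\in S'$ and $d_s(x,y')<D+\varepsilon$. Choose a Lipschitz path γ on $[t,t_1]$ from $x$ to $y'$ with
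$$\langle a(s,\gamma)^{-1}\dot\gamma,\dot\gamma\rangle\le\frac{(D+\varepsilon)^2}{(t_1-t)^2}.$$

Apply Girsanov's theorem with the bounded kernel $\vartheta(u)=(\sigma^\top a^{-1})(u,X^0(u))\,\dot\gamma(u)$. Under the new measure $\mathbb Q$, the process $X^0$ has drift $b+\dot\gamma$. Hence $\sup_{[t,t_1]}|X^0-\gamma|\to0$ in $\mathbb Q$-probability.

The matrix $a^{-1}$ is uniformly continuous, and $\int|\vartheta|^2du\le C/\delta$. So, with $\mathbb Q$-probability tending to one,
$$\int_t^{t_1}|\vartheta|^2du\le\frac{(D+\varepsilon)^2+o(1)}{(1-3\varepsilon)\delta},\qquad\Big|\int_t^{t_1}\vartheta^\top dW^{\mathbb Q}\Big|\le\delta^{-3/4}.$$
Changing back to $\mathbb P$, we obtain, uniformly in $t,x,y'$,
$$\mathbb P_{t,x}\{|X^0(t_1)-y'|<\varepsilon\}\ge\exp\Big(-\frac{(D+\varepsilon)^2+o(1)}{2(1-3\varepsilon)\delta}\Big).\tag{5.10}$$

Let $G=[s+(1-\varepsilon)\delta,s+\delta]\times B(y',\varepsilon)$. Cover $S'$ by finitely many rational balls of radius less than $\varepsilon/2$, each meeting $S'$. Then (5.8) gives $\int_Gf\ge c_\varepsilon\delta$ for small δ, uniformly in $y'\in S'$. By (5.3), $\pi(t_1,x';\cdot,\cdot)\ge ce^{-C\varepsilon/\delta}$ on $G$ whenever $|x'-y'|<\varepsilon$.

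Combine these two bounds with (5.7), (5.9), (5.10) and the strong Markov property. This yields
$$\liminf_{\delta\to0}\delta\log e(\delta)\ge-\frac{(D+\varepsilon)^2}{2(1-3\varepsilon)}-C\varepsilon.$$
Letting $\varepsilon\to0$ gives the lower bound $-\frac12D(s,z;S(s))^2$ for a dense set of $z\in S(s)$.

Since Γ has closed graph and is locally bounded, $z\mapsto D(s,z;S(s))$ is upper semicontinuous. Its infimum over the dense set is therefore its infimum over $S(s)$. This holds for almost every $s$, which proves (i).

*Step 4: proof of (ii).* The graph of Σ is closed, so it contains $\mathcal S$. By uniform continuity of Σ, the set $\mathcal S[s,s+\eta]$ lies in an $o(1)$-neighbourhood of $\Sigma(s)$ as $\eta\to0$, uniformly in $s\in I$. Hence $\rho_-\ge\rho$, with ρ as in (ii).

Conversely, let $s\in I$ and $z\in\Sigma(s)$. As $s'\to s$ in $I$, there are points $z'\in\Sigma(s')$ with $z'\to z$. The closedness of the graph of Γ gives
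$$\limsup_{s'\to s}D(s',z';\Sigma(s'))\le D(s,z;\Sigma(s)).$$
Since $I$ has positive length, $\rho_+\le\rho$. Now apply (i). ∎

The next example shows that the limit need not exist without a condition such as the one in (ii).

**Example 5.6.** Let $n=1$, $b=0$, $\sigma=1$, $K=[0,\infty)$ and $\ell(t,\xi)=1+\xi$. Put $A_1=[-3,-2]$ and $A_2=[1,2]$. Choose a smooth function $q$ with $q(x)=x$ for large $|x|$ and
$$q=1\text{ on }A_1,\qquad q(0)=0,\qquad q=2\text{ on }A_2,\qquad q(4)=1.$$
Take $q$ strictly monotone on each of the five remaining intervals.

For $v(x)=q(x)-x$ we have
$$N[v](t,x)-v(x)=1+\inf_{y\ge x}q(y)-q(x)\ge0.$$
Equality holds exactly on $A_1\cup A_2$. The unique target is $0$ from $A_1$ and $4$ from $A_2$.

Let $\alpha_1,\alpha_2\ge0$ be Lipschitz functions of time, and set
$$f(s,x)=\sum_{i=1}^2\alpha_i(s)\operatorname{dist}(x,\mathbb R\setminus A_i),\qquad g=f-\tfrac12v'',\qquad h=v.$$
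Then (H1)–(H3) hold. Itô's formula gives $J\ge v$ for every control. Equality holds for the control that jumps to the target whenever the state is in $A_1\cup A_2$. Thus $U=v$, and $f$ is the rate defined above.

If $\alpha_1=\alpha_2=1$, Theorem 5.2(ii) gives $\delta\log e(\delta)\to-\frac12$.

Now let $s_0=T/2$, $\varepsilon_1=\frac12$ and $\varepsilon_{k+1}=\frac12e^{-1/\varepsilon_k^2}$. Let $\beta(u)$ be the Lebesgue measure of $(-\infty,u]\cap\bigcup_k[\varepsilon_k,2\varepsilon_k]$. Take
$$\alpha_1(s)=(s_0-s)^+,\qquad\alpha_2(s)=\beta(s-s_0).$$
Then $\mathcal S=([0,s_0]\times A_1)\cup([s_0,T)\times A_2)$, so $\rho_-=1$ and $\rho_+=2$.

*The lags $\delta=\varepsilon_k$.* Here $\beta(\delta)\le e^{-1/\delta^2}$. Replacing $\alpha_2$ by $(\alpha_2-\beta(\delta))^+$ leaves $U$ unchanged and changes $V_\delta$ by at most $Te^{-1/\delta^2}$. Lemma 5.4 applies to the modified problem with
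$$\mathcal E=([0,s_0]\times A_1)\cup([s_0+\delta,T)\times A_2).$$
After an impulse, returning to $\mathcal E$ in time less than δ requires a displacement of at least $2$. Hence $e(\delta)\le Ce^{-2/\delta}$.

*The lags $\delta=4\varepsilon_k$.* Use an optimal control from $(s_0-\delta^2,\delta,-\frac52)$. Remaining idle until $s_0$ contributes at least $\delta^4/8$ to the integral in (5.7), with probability tending to one. Since $e(\delta)$ is exponentially small, the argument of Step 2 gives $\mathbb P(\tau_1\le s_0)\to1$ and $X(\tau_1)\to0$ in probability.

The state is then a Brownian motion until $s_0+\delta-\delta^2$. During the last $\delta^2$ units of that period, $\alpha_2\ge\delta/4$. Fix a small $\varepsilon>0$. At each of those times, the state lies in $[1+\varepsilon,1+2\varepsilon]$ with probability at least $\exp(-(1+C\varepsilon)/(2\delta))$, for large $k$. By (5.7), $\liminf\delta\log e(\delta)\ge-\frac12$ along these lags.

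Together with (5.2), the two cases give
$$\liminf_{\delta\to0}\delta\log e(\delta)=-\tfrac12\rho_+^2=-2,\qquad\limsup_{\delta\to0}\delta\log e(\delta)=-\tfrac12\rho_-^2=-\tfrac12.$$

## 6 Conclusion

For bounded Lipschitz dynamics, the HJB equation with a decision lag determines the value function in every Täcklind class, with no regularity required of competing solutions. For Brownian motion, uniqueness fails in every class $\mathcal G_\omega$ that violates Täcklind's condition.

Under the hypotheses of [12], the solution is recovered from the problem without lag up to an exponentially small error. Under (H3), the exponent is governed by the distance from the optimal targets to the region of compulsory intervention. It exists when that region moves continuously, and otherwise both bounds in (5.2) can be attained by a single problem.

## Appendix

We prove Theorem 4.2(i). Since $V$ is a bounded solution, it suffices to show $u\le w$ when one of $u,w$ equals $V$. Put $\zeta=u-w$ and $\psi=N[V]$. Then ψ is continuous, ζ is upper semicontinuous, $\zeta^+\in\mathcal G_\omega$, and $\zeta\le0$ at $t=T$.

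For $t_*\le T$, consider the property
$$N[u]\le\psi\le N[w]\quad\text{at all times }t\in[0,T)\text{ with }t>t_*,\tag{A.1}$$
and the relatively open set
$$\mathscr D_*=\{(t,r,x)\in\mathscr D:\ t-r>t_*-\delta\}.$$
A point of $\mathscr D_*$ with $r\ge\delta$ has $t>t_*$.

**Lemma A.1.** *Assume (A.1). Let $\zeta-\varphi$ have a local maximum at $z_0=(t_0,r_0,x_0)\in\mathscr D_*$, with $\zeta(z_0)>0$. Then $\varphi_t+\varphi_r+\mathcal L\varphi\ge0$ at $z_0$.*

*Proof.* Necessarily $t_0<T$. If $r_0\ge\delta$, then
$$w(z_0)<u(z_0)\le N[u](t_0,x_0)\le\psi(t_0,x_0).$$
By (A.1) and the continuity of ψ, we then have $w<N[w]$ at every point $z'$ for which $(z',w(z'))$ is close to $(z_0,w(z_0))$. If $r_0<\delta$, then $r'<\delta$ at all such points. In both cases the differential inequality for $w$ applies there.

Adding $|z-z_0|^4$ to φ, we may assume that the maximum is strict. Let $B$ be a small compact neighbourhood of $z_0$ in $\mathscr D$. Let $(z,z')$ maximize
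$$u(z)-\varphi(z)-w(z')-\frac{|x-x'|^2}{2\lambda}-\frac{|t-t'|^2+|r-r'|^2}{2\mu}$$
over $B\times B$. Since $|t-t'|^2\le C\mu$, we can choose $\mu=\mu(\lambda)\le\lambda$ so that
$$|b(t,x)-b(t',x)|+|\sigma(t,x)-\sigma(t',x)|\le\lambda.$$
As $\lambda\to0$, the usual penalization argument gives
$$z,z'\to z_0,\qquad u(z)\to u(z_0),\qquad w(z')\to w(z_0),\qquad|x-x'|^2/\lambda\to0.$$

Apply the theorem on sums [5, Theorem 3.2], which is valid on locally compact sets, and keep the blocks corresponding to the space variables. We obtain symmetric matrices $P,P'$ with
$$\begin{pmatrix}P&0\\0&-P'\end{pmatrix}\le\frac3\lambda\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
With $p=(x-x')/\lambda$ and $q=(t-t'+r-r')/\mu$, they satisfy
$$(\varphi_t+\varphi_r+\mathcal L\varphi)(z)+q+\langle b(t,x),p\rangle+\tfrac12\operatorname{tr}(a(t,x)P)+g(t,x)\ge0,$$
$$q+\langle b(t',x'),p\rangle+\tfrac12\operatorname{tr}(a(t',x')P')+g(t',x')\le0.$$
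Subtracting and using (H1), we get
$$(\varphi_t+\varphi_r+\mathcal L\varphi)(z)\ge-\frac{C(|x-x'|+\lambda)^2}\lambda-|g(t,x)-g(t',x')|.$$
The right side tends to zero as $\lambda\to0$. ∎

**Lemma A.2.** *Assume (A.1) and $\int_0^\infty ds/\omega(s)=\infty$. Then $\zeta\le0$ on $\mathscr D_*$.*

*Proof.* Fix $c_0\in(t_*-\delta,T)$. We work on the hyperplane $t-r=c_0$. For $c_0^+\le s\le T$, set
$$m(s,R)=\max_{|x|\le R}\zeta^+(s,s-c_0,x).$$
There is $C_1>0$ such that, for every $R\ge2$,
$$\zeta\le M_R:=\exp\big(C_1R\,\omega(2R)\big)\qquad\text{when }|x|\le2R.$$

Let $c_0^+\le s<s'\le T$, $\lambda\ge1$ and $A=L+L^2+1$. The function
$$\Phi(t,x)=M_R\exp\Big(\lambda\big(\sqrt{1+|x|^2}-2R\big)+A\lambda^2(s'-t)\Big)$$
satisfies $\Phi_t+\mathcal L\Phi<0$. It also satisfies $\Phi\ge M_R$ for $|x|=2R$, $t\le s'$.

We claim that $\zeta\le\Phi+m(s',2R)$ on the part of the hyperplane where $t\le s'$ and $|x|\le2R$. Suppose not. Choose $\varepsilon>0$ so small that the compact set
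$$\{(t,r,x)\in\mathscr D:\ t\le s',\ |t-r-c_0|\le\varepsilon,\ |x|\le2R\}$$
lies in $\mathscr D_*$. On this set, maximize
$$\zeta-\Phi-m(s',2R)-j(t-r-c_0)^2.$$
The maxima are bounded below by a positive number independent of $j$. As $j\to\infty$, a subsequence of maximizers converges to a point of the hyperplane where $\zeta>\Phi+m(s',2R)$. That point has $t<s'$ and $|x|<2R$.

For large $j$ along the subsequence, the maximizer is thus a local maximum relative to $\mathscr D$, and $\zeta>0$ there. The penalty is annihilated by $\partial_t+\partial_r+\mathcal L$. Lemma A.1 then gives $\Phi_t+\mathcal L\Phi\ge0$, a contradiction.

Since $\sqrt{1+R^2}-2R\le-R/2$, the claim yields
$$m(s,R)\le m(s',2R)+\exp\Big(C_1R\,\omega(2R)-\tfrac12\lambda R+A\lambda^2(s'-s)\Big).$$
Take $\lambda=4(C_1+1)\omega(2R)$. Then
$$m(s,R)\le m(s',2R)+e^{-R}\qquad\text{whenever }\ s'-s\le\Delta(R):=\frac{R}{16A(C_1+1)\,\omega(2R)}.$$

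Because ω is nondecreasing and $\int_0^\infty ds/\omega(s)=\infty$, we have $\sum_{k\ge0}\Delta(2^kR)=\infty$. Iterating the last inequality therefore reaches time $T$ in finitely many steps. As $m(T,\cdot)=0$,
$$m(s,R)\le\sum_{k\ge0}e^{-2^kR}.$$
Letting $R\to\infty$ proves the lemma. ∎

*Proof of Theorem 4.2(i).* Property (A.1) is vacuous for $t_*=T$. Suppose it holds for some $t_*$. Lemma A.2 gives $u(t,0,\cdot)\le w(t,0,\cdot)$ for $t>t_*-\delta$, and hence $N[u]\le N[w]$ at these times. One of these two functions is ψ, so (A.1) holds for $t_*-\delta$.

By induction, (A.1) holds for $t_*=T-k\delta$ for every $k\ge0$. The corresponding sets $\mathscr D_*$ cover $\mathscr D$, so $u\le w$ on $\mathscr D$.

Finally, let $v\in\mathcal G_\omega$ be a viscosity solution. Its envelopes also belong to $\mathcal G_\omega$, and so $v^*\le V\le v_*$. Hence $v=V$. ∎
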